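\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\crit}{\operatorname{cr}}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Longest Binary Codes with Distance 4\\ and Critical Number at Least 3}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least number of dual codewords whose supports cover all
positions of a binary linear code, called here its critical number. A code
with distance 4, redundancy $r$ and length $n>2^{r-2}$ is known to have
critical number at most 2. For every $r\ge7$ we find the exact largest length
of a code with distance 4 and critical number at least 3, and we prove that the
longest code is unique up to equivalence. The length is $29\cdot2^{r-7}$ for
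$r\le72$; from $r=73$ on, another explicit formula holds. The proof gives a
structure theorem for all codes with distance 4 and $n\ge29\cdot2^{r-7}$. More
generally, for all $t\ge2$ and $r\ge t+5$ we determine the largest subsets of
$PG(r-1,2)$ that contain no subspace of projective dimension $t-1$ and meet
every subspace of codimension $t$. The extremal codes are quasi-perfect, and we
give their weight spectra.
\end{abstract}

\section{Introduction}
The structure theory of binary linear codes with distance 4, length $n$ and
redundancy $r$ has been developed mainly for $n>2^{r-2}$. Davydov and Tombak
\cite{DT} proved that quasi-perfect codes with $n\ge2^{r-2}+2$ are obtained by
doubling, and the weight spectra of Afanassiev and Davydov \cite{AD} rest on this
fact. Bruen and Wehlau \cite{BW} proved that for $n>2^{r-2}$ some parity check
matrix has two rows with no common zero. Such a code is described by one additive
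condition on three sets of shorter vectors. For shorter codes no fixed number of
rows suffices \cite{BBW}, even at length $(\frac14-\varepsilon)2^r$ when $r$ is
large \cite{GN}.

We find, for every $r\ge7$, the exact length at which the two-row structure is
lost (Theorem~\ref{th_exact}). For $r\le72$ the longest exception is the repeated
doubling of a $[29,22,4]$ code. For $r\ge73$ it comes from a Hamming ball in
high dimension and has length
\[
\Bigl(\frac14-\frac{1+o(1)}{\sqrt{8\pi r}}\Bigr)2^r .
\]
Theorem~\ref{th_struct} shows that every exception longer than $29\cdot2^{r-7}$
has a parity check row that is almost all ones.

A second motivation comes from finite geometry and matroid theory, where the same
question is asked for sets containing no subspace of a given dimension. Its first
two levels were solved exactly by Bose and Burton \cite{BB} and by Govaerts and
Storme \cite{GS}. For the third level the limiting density was known
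\cite{GN,Campbell,Tidor}. Theorem~\ref{th_general} gives the exact bound and all
extremal sets in the range $r\ge t+5$, where $t$ is the forbidden dimension.

\section{Critical number and the doubling construction}
Let $G=\F_2^r$. From now on dimension means vector dimension. A \emph{line} is
the set of nonzero vectors of a 2-dimensional subspace, and $|x|$ is the Hamming
weight of a vector $x$. The \emph{density} of a set in a subspace or a coset is
the proportion of its vectors that belong to the set. Two sets are
\emph{equivalent} if a linear isomorphism maps one onto the other.

\begin{definition}
A set $E\subseteq G\setminus\{0\}$ is \emph{$t$-free} if $E\cup\{0\}$ contains no
subspace of dimension $t$. A 2-free set is a \emph{cap}.
\end{definition}

The columns of a parity check matrix of an $[n,n-r,4]$ code form a cap of size
$n$. The code is quasi-perfect exactly when this cap is maximal by inclusion.

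\begin{definition}
The \emph{critical number} $\crit(E)$ is the least codimension of a subspace
disjoint from $E$.
\end{definition}

For the columns of a parity check matrix, this is the least number of dual
codewords covering all positions. We have $\crit(E)\le1$ if and only if no odd
subset of $E$ has zero sum. We have $\crit(E)\le2$ if and only if row operations
and column permutations bring the matrix to the form
\begin{equation}\label{eq_two}
\left[\begin{array}{c|c|c}
0\ldots0&1\ldots1&1\ldots1\\
1\ldots1&0\ldots0&1\ldots1\\ \hline
X&Y&Z
\end{array}\right].
\end{equation}
Distinct columns of \eqref{eq_two} form a cap exactly when no column of $Z$ is the
sum of a column of $X$ and a column of $Y$.

The \emph{$j$-fold doubling} of a set in $\F_2^{r-j}$ is its preimage under a
linear surjection $\F_2^r\to\F_2^{r-j}$. Doubling takes caps to caps and preserves
density and critical number.

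\begin{theorem}\label{th_known}
Let $t\ge2$ and $r\ge t+2$. Let $E$ be $t$-free and let $\beta$ be the density of
$G\setminus E$.\\
$\bullet$ \emph{\cite{BB}} We have $\beta\ge2^{1-t}$.\\
$\bullet$ \emph{\cite{GS,Geelen}} If $\beta<11\cdot2^{-t-2}$ then
$\crit(E)\le t-1$.\\
$\bullet$ \emph{\cite{BW,Campbell,Tidor}} If $\beta<3\cdot2^{-t}$ then
$\crit(E)\le t$.
\end{theorem}

The constant 3 cannot be increased uniformly in $r$ \cite{GN}. Our proofs use
only the second item. For $t=2$ it says that a cap of density greater than $5/16$
misses a hyperplane \cite{DT}.

Put
\[
L(k,s)=\{x\in\F_2^k:\ |x|\le s,\ |x|\equiv s\!\!\pmod2\}.
\]

\begin{theorem}\label{th_KF}
\emph{\cite{Kleitman,Frankl}} Let $k\ge2s+3$. Let $X\subseteq\F_2^k$ consist of
vectors whose weights have equal parity and whose pairwise distances are at most
$2s$. Then $|X|\le\sum_{i=0}^s\binom{k-1}{i}$, with equality only for the
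translates of $L(k,s)$.
\end{theorem}

After one coordinate is deleted, this is Kleitman's theorem on sets of diameter
$2s$ in $\F_2^{k-1}$, together with Frankl's result that the extremal sets are
the Hamming balls of radius $s$.

Let $k\ge5$ be odd and $s=(k-3)/2$. Let $b$ be the zero vector if $s$ is odd and
the all-one vector if $s$ is even. Define
\begin{equation}\label{eq_Q}
Q_k=\{x\in\F_2^k:|x|=k-1\}\cup\bigl(b+L(k,s)\bigr).
\end{equation}
The second part consists of vectors of odd weight and has size
\[
m_k=2^{k-2}-\frac12\binom{k-1}{(k-1)/2}.
\]
Put $n_k=|Q_k|=m_k+k$ and $\varphi_k=n_k/2^k$. For instance, $Q_7$ consists of the
29 vectors of weight at least 5 in $\F_2^7$.

The sets $Q_k$ are a variant of the niveau sets used by Geelen and Nelson
\cite{GN}, and all caps in $\F_2^7$ were classified by computer in \cite{KL}. So
the new part of this work is the upper bound and the uniqueness. A deficit of
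order $r^{-1/2}$ also occurs in Sanders' theorem on hyperplanes in sumsets
\cite{Sanders}.

\begin{lemma}\label{lem_Q}
For odd $k\ge7$, the set $Q_k$ is a cap and $\crit(Q_k)\ge3$. Moreover,
\begin{equation}\label{eq_phi}
\varphi_k<\varphi_7=\tfrac{29}{128}<\varphi_{73}<\varphi_{75}<\cdots
\end{equation}
for all odd $k$ with $9\le k\le71$.
\end{lemma}
\begin{proof}
\textbf{(i)} Two vectors from the same part of \eqref{eq_Q} have a sum of even
weight at most $k-3$. Any three vectors with zero sum include two such vectors
whose sum is the third. Hence $Q_k$ is a cap.

\textbf{(ii)} Let $H$ be the even weight hyperplane and let $W$ have codimension 2.
The $k$ vectors of weight $k-1$ have zero sum and $k$ is odd, so they meet every
hyperplane of $H$. This settles the case $W\subset H$.

Otherwise $W'=W\cap H$ has codimension 2 in $H$. Let $e_1,\ldots,e_k$ be the unit
vectors. The vectors $e_1+e_i$, $1\le i\le k$, span $H$ and include 0, so they
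occupy at least three of the four cosets of $W'$ in $H$. Taking pairwise sums, we
see that every coset of $W'$ in $H$ contains a vector of weight 0 or 2. Hence
every coset outside $H$ contains a vector of weight 1 or 3. As $s\ge2$, the set
$L(k,s)$ meets every coset of $W'$ of its own parity. Therefore $b+L(k,s)$ meets
$W\setminus H$.

\textbf{(iii)} Write $k=2j+1$ and $p_j=4^{-j}\binom{2j}{j}$. Then
$\varphi_k=(1-p_j)/4+k2^{-k}$ and
\[
2^{k+2}(\varphi_{k+2}-\varphi_k)=\frac1{j+1}\binom{2j}{j}-6j-1 .
\]
This is negative for $j=3,4$ and positive for $j\ge5$. The Wallis inequalities
\[
\bigl(\pi(j+\tfrac12)\bigr)^{-1/2}<p_j<\bigl(\pi(j+\tfrac14)\bigr)^{-1/2}
\]
give $p_{35}>0.0946$ and $p_{36}<3/32$. Thus $\varphi_{71}<29/128<\varphi_{73}$.
\end{proof}

\section{Structure of codes of length at least $29\cdot2^{r-7}$}
For a subset $X$ of a space $U$ and a character $\xi:U\to\{\pm1\}$, put
$\wh X(\xi)=|U|^{-1}\sum_{x\in X}\xi(x)$. The trivial character is denoted by 1,
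so $\wh X(1)$ is the density of $X$. We use the following standard facts.

$\bullet$ The density of $X\cap(Y+z)$ is $\sum_\xi\wh X(\xi)\wh Y(\xi)\xi(z)$.

$\bullet$ The proportion of pairs $(x,y)\in U^2$ with $x,y,x+y\in X$ is
$\sum_\xi\wh X(\xi)^3$.

$\bullet$ For $\xi\ne1$, the densities of $X$ in the kernel of $\xi$ and outside
it are $\wh X(1)+\wh X(\xi)$ and $\wh X(1)-\wh X(\xi)$, respectively.

$\bullet$ Let $H$ be a hyperplane, $X_0=X\cap H$, and let $X_1$ be $X\setminus H$
translated into $H$. At the two extensions of a character $\xi$ of $H$, the
function $\wh X$ takes the values $(\wh X_0(\xi)\pm\wh X_1(\xi))/2$.

The first lemma deals with an arbitrary hyperplane. Its bound on $|S\cap H|$ is
due to Geelen \cite{Geelen}.

\begin{lemma}\label{lem_odd}
Let $S\subset G$ be a cap and $H$ a hyperplane. Assume that $S\cap H$ has an odd
subset with zero sum, and let $k$ be the least size of such a subset. Then
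$5\le k\le r$ and
\[
|S\cap H|\le k2^{r-k},\qquad |S\setminus H|\le m_k2^{r-k}.
\]
If $|S|=n_k2^{r-k}$ then $S$ is equivalent to the $(r-k)$-fold doubling of $Q_k$.
\end{lemma}
\begin{proof}
Put $C=S\cap H$ and $A=S\setminus H$. Every list of elements of $C$ with odd length
and zero sum has length at least $k$, because equal terms cancel in pairs.

Let $c_1+\dots+c_k=0$ with $c_i\in C$. Since $S$ is a cap, $k\ge5$. By minimality
this is the only linear relation among the $c_i$. So their span $V$ has dimension
$k-1\le r-1$. The map $I\mapsto\sum_{i\in I}c_i$, defined on even sets $I$,
identifies $V$ with the even weight vectors of $\F_2^k$. The vectors $c_i$ become
the vectors of weight $k-1$.

\textbf{(i) The bounds.} Two points of $A$ in one coset of $V$ cannot differ by
any $c_i$. So their distance is at most $k-3$, and by Theorem~\ref{th_KF} the
coset contains at most $m_k$ points of $A$.

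Let two points of $C$ differ by $\sum_{i\in I}c_i$ with $|I|$ even. Together with
the $c_i$, $i\notin I$, they form a zero-sum list of odd length $k-|I|+2$. Hence
$|I|\le2$. By Theorem~\ref{th_KF} with $s=1$, a coset contains at most $k$ points
of $C$, with equality only for a translate of $\{c_1,\ldots,c_k\}$. Each of $H$
and $G\setminus H$ consists of $2^{r-k}$ cosets, and the bounds follow.

\textbf{(ii) The case of equality.} Now $C$ meets every coset $q\in H/V$ in a set
$y(q)+\{c_1,\ldots,c_k\}$ with $y(q)\in q$. Consider
\[
z=y(q)+y(q')+y(q+q')\in V .
\]
Suppose that $z\ne0$. Then $z=\sum_{i\in J}c_i$ with $|J|$ odd and $|J|\le k-2$.
So $z$ is the sum of a list of $\max(3,|J|)$ vectors $c_i$, with repetitions
allowed. Add $y(q)$, $y(q')$ and $y(q+q')$ to three terms of this list. We obtain
a zero-sum list in $C$ of odd length less than $k$, a contradiction.

So $y$ is linear. Its image $U$ is a complement of $V$ in $H$, and
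$C=\{c_1,\ldots,c_k\}+U$. Then $(A+U)\cup C$ is also a cap, and the bound of part
(i) gives $A+U=A$. Thus $S$ is the preimage of a cap in $G/U$. By
Theorem~\ref{th_KF}, the part of this cap outside $H/U$ is a translate of
$L(k,(k-3)/2)$. Hence the cap is equivalent to $Q_k$.
\end{proof}

For $k=5$, Lemma~\ref{lem_odd} gives only the density bound $5/16$. The main step
is to exclude this case by a suitable choice of $H$.

\begin{lemma}\label{lem_five}
Let $S$ be a cap of density $\alpha\ge29/128$, and let $H$ be a hyperplane
containing the fewest points of $S$. Then no five points of $S\cap H$ have zero
sum.
\end{lemma}
\begin{proof}
Put $C=S\cap H$, and let $A$ be $S\setminus H$ translated into $H$. Then $A+A$ and
$C+C$ are disjoint from $C$. Let $a$ and $c$ be the densities of $A$ and $C$ in
$H$, so that $a+c=2\alpha$. Suppose that $c_1+\dots+c_5=0$ with $c_i\in C$.

\textbf{(i) Consequences of the choice of $H$.} The least value of $\wh S$ is
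$(c-a)/2$. Since $\sum\wh S^3=0$ and $\sum_{\xi\ne1}\wh S^2=\alpha-\alpha^2$, this
value is at most $-\alpha^2/(1-\alpha)$. Hence $a>c$ and $a\ge\alpha/(1-\alpha)$.
Together with Lemma~\ref{lem_odd} this gives
\begin{equation}\label{eq_a}
29/99\le a\le5/16 .
\end{equation}
Also, for every character $\xi\ne1$ of $H$,
\begin{equation}\label{eq_min}
|\wh A(\xi)|-\wh C(\xi)\le a-c .
\end{equation}

\textbf{(ii) The graph on a coset.} The span $V$ of the $c_i$ consists of 0, the
five vectors $c_i$, and the ten vectors $c_i+c_j$. Join two points of a coset of
$V$ if their sum is some $c_i$. This is the Clebsch graph. It is 5-regular with
least eigenvalue $-3$, and two distinct nonadjacent vertices have exactly two
common neighbours. By Theorem~\ref{th_KF} with $s=1$, an independent set has at
most 5 vertices, and an independent set of size 5 is the neighbourhood of a
vertex.

Let $X$ and $Y$ be disjoint independent sets of sizes $i\ge j$, with $\ell$ edges
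between them. We claim that
\begin{equation}\label{eq_local}
4\ell-ij\ge15(i+j)-123 .
\end{equation}
If $i+j\le7$, the left side is at least $-12$ and the right side is at most $-18$.
If $i+j=8$, the eigenvalue bound for $X\cup Y$ gives $2\ell\ge5\cdot4-3\cdot4=8$,
so the left side is nonnegative.

If $i+j\ge9$, then $X$ is the neighbourhood of a vertex $x$. This vertex has five
neighbours in $X$, and every other vertex outside $X$ has two. For $j=4$ we get
$\ell\ge8$, as required. For $j=5$ the set $Y$ is the neighbourhood of a vertex
that has no common neighbour with $x$. This vertex is adjacent to $x$, so $x\in Y$
and $\ell=13$. This proves \eqref{eq_local}.

\textbf{(iii) A restricted Fourier sum.} Let $\Omega$ be the set of characters of
$H$ that take the value $+1$ at exactly one $c_i$. Their restrictions to $V$ are
five characters. The sum of these five equals 5 at 0, equals $-3$ at every $c_i$,
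and equals 1 elsewhere on $V$. Therefore, for $X,Y\subseteq H$,
\begin{equation}\label{eq_omega}
256\sum_{\xi\in\Omega}\wh X\wh Y=
\mathbb{E}_q\bigl(|X_q||Y_q|+4|X_q\cap Y_q|-4\ell_q\bigr).
\end{equation}
Here $q$ is a uniformly random coset of $V$ in $H$, $X_q=X\cap q$, $Y_q=Y\cap q$,
and $\ell_q$ counts the adjacent pairs in $X_q\times Y_q$.

The sets $A_q$ and $C_q$ are independent, and $i^2+4i\le9i$ for $0\le i\le5$. So
\eqref{eq_omega} gives
\begin{equation}\label{eq_norm}
\sum_{\xi\in\Omega}\wh A^2\le\frac{9a}{16},\qquad
\sum_{\xi\in\Omega}\wh C^2\le\frac{9c}{16}.
\end{equation}
Put $x=16a$ and $y=16c$. For $z\in C$ the sets $A$ and $A+z$ are disjoint, and each
has on average $x$ points in a coset. By \eqref{eq_local} and \eqref{eq_omega},
\[
-256\sum_{\xi\in\Omega}\wh A(\xi)^2\xi(z)\ge30x-123 .
\]
Summation over $z\in C$ yields
\begin{equation}\label{eq_lower}
-256\sum_{\xi\in\Omega}\wh A^2\wh C\ge c\,(30x-123).
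\end{equation}

\textbf{(iv) The contradiction.} For $u,w\ge0$ we have
\[
(u+w)(28u^2+27w^2)-100u^2w=(2u-3w)^2(7u+3w),
\]
so $u^2w\le0.28(u+w)(u^2+w^2)$. Take $u=|\wh A(\xi)|$ and $w=-\wh C(\xi)$ when
$\wh C(\xi)<0$. By \eqref{eq_min}, every $\xi\in\Omega$ satisfies
\[
-\wh A^2\wh C\le0.28\,(a-c)(\wh A^2+\wh C^2);
\]
for $\wh C(\xi)\ge0$ this is trivial. Now \eqref{eq_norm} and \eqref{eq_lower} give
\[
y(30x-123)\le2.52\,(x^2-y^2).
\]
By \eqref{eq_a}, $4.68\le x\le5$. Also $y\ge7.25-x>0$. The left side increases with
$y$ and the right side decreases, so
\[
(7.25-x)(30x-123)\le18.27\,(2x-7.25).
\]
Here the left side is concave and the right side is linear. At $x=4.68$ the left
side exceeds 44 and the right side is less than 39. At $x=5$ the left side exceeds
60 and the right side is less than 51. So the inequality fails on the whole
interval.
\end{proof}

\begin{theorem}\label{th_struct}
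Let $S\subset\F_2^r$ be a cap of size $n\ge29\cdot2^{r-7}$. Then one of the
following holds.\\
$\bullet$ $\crit(S)\le2$, so the matrix with columns $S$ can be brought to the form
\eqref{eq_two}.\\
$\bullet$ $S$ is equivalent to the $(r-7)$-fold doubling of $Q_7$.\\
$\bullet$ For some odd $k$ with $73\le k\le r$, a hyperplane contains at most
$k2^{r-k}$ points of $S$, and $n\le n_k2^{r-k}$. Equality in the last bound implies
that $S$ is equivalent to the $(r-k)$-fold doubling of $Q_k$.
\end{theorem}
\begin{proof}
Let $H$ contain the fewest points of $S$. If no odd subset of $S\cap H$ has zero
sum, then $S$ misses a hyperplane of $H$ and $\crit(S)\le2$. Otherwise
Lemma~\ref{lem_odd} applies, and $k\ge7$ by Lemma~\ref{lem_five}. We obtain
$29/128\le n2^{-r}\le\varphi_k$. By \eqref{eq_phi}, either $k=7$ and equality holds,
or $k\ge73$. Lemma~\ref{lem_odd} completes the proof.
\end{proof}

For $7\le r\le72$ put $\kappa=7$. For $r\ge73$ let $\kappa$ be the largest odd
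integer not exceeding $r$. Define
\begin{align*}
f(r)&=2^{r-\kappa}n_\kappa\\
&=2^{r-2}-2^{r-\kappa-1}\binom{\kappa-1}{(\kappa-1)/2}+\kappa2^{r-\kappa}.
\end{align*}

\begin{theorem}\label{th_exact}
Let $r\ge7$. A cap in $\F_2^r$ with critical number at least 3 has at most $f(r)$
points. Up to equivalence, the only such cap with $f(r)$ points is the
$(r-\kappa)$-fold doubling of $Q_\kappa$. It is the column set of a parity check
matrix of a quasi-perfect code with distance 4.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem_Q}, this doubling has critical number at least 3 and size
$f(r)\ge29\cdot2^{r-7}$. The bound and the uniqueness follow from
Theorem~\ref{th_struct} and \eqref{eq_phi}.

Adding a point cannot decrease the critical number. So the extremal cap is maximal
by inclusion, and in particular it spans $G$. It has four points with zero sum,
since $\binom{f(r)}2\ge2^r$. Hence its code has distance 4 and is quasi-perfect.
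\end{proof}

\section{On sets without subspaces of higher dimension}
In this section $r\ge t+5$, the set $E\subset G$ is $t$-free, $B=G\setminus E$, and
$\beta$ is the density of $B$. Note that $0\in B$. A hyperplane $H$ is
\emph{reducing} if $E\cap H$ is $(t-1)$-free.

For $p\in E$, let $E_p$ be the image of $E\cap(E+p)$ in $G/\langle p\rangle$. This
set is $(t-1)$-free, and its complement is the image of $B\cup(B+p)$. Induction
through $E_p$ is the method of \cite{GS,Geelen}. The Fourier count in
Lemma~\ref{lem_cone} and the bound $3/8$ in Lemma~\ref{lem_three} follow Campbell
\cite{Campbell}; see also \cite{Tidor}.

\begin{lemma}\label{lem_cone}
Let $t\ge3$ and assume that there is no reducing hyperplane. Then $B$ has density
at least $2^{1-t}$ outside every hyperplane. For some $p\in E$, the complement of
$E_p$ has density at most $(2-2^{1-t})\beta$.
\end{lemma}
\begin{proof}
Every hyperplane $H$ contains a subspace $P$ of dimension $t-1$ with
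$P\setminus\{0\}\subseteq E$. Each coset of $P$ outside $H$ meets $B$. This proves
the first claim, and so $\wh B(\xi)\le\beta-2^{1-t}$ for $\xi\ne1$. The average
density of $B\cap(B+p)$ over $p\in E$ is
\begin{align*}
\frac{\beta^2-\sum_\xi\wh B^3}{1-\beta}
&\ge\frac{\beta^2-\beta^3-(\beta-2^{1-t})(\beta-\beta^2)}{1-\beta}\\
&=2^{1-t}\beta .
\end{align*}
The second claim follows.
\end{proof}

For $t=3$ there are sets with $\beta=3/8$ and no reducing hyperplane. An example is
the set of ten vectors of weight 2 in the even weight subspace of $\F_2^5$, together
with its doublings. The next lemma shows that near this density such sets have small
critical number.

\begin{lemma}\label{lem_three}
Let $t=3$ and $\beta\le99/256$. If there is no reducing hyperplane, then
$\beta\ge3/8$ and $\crit(E)\le3$.
\end{lemma}
\begin{proof}
\textbf{(i) Choice of a hyperplane.} By Lemma~\ref{lem_cone}, some cap $E_p$ has
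density at least $1-\frac74\cdot\frac{99}{256}>\frac5{16}$. By
Theorem~\ref{th_known}, there is a hyperplane $H$ with
$p\in H\subseteq B\cup(B+p)$. So $B$ has density $\frac12+u$ in $H$ and density
$\frac14+v$ outside $H$, where
\[
u,v\ge0,\qquad u+v=2\beta-\tfrac34\le\tfrac3{128}.
\]
In particular, $\beta\ge3/8$.

Suppose that $\crit(E)\ge4$. Put $F=E\cap H$, and let $D$ be $B\setminus H$
translated into $H$. Their densities in $H$ are $\frac12-u$ and $\frac14+v$. Since
$\wh B\le\beta-\frac14$ at nontrivial characters, every character $\xi\ne1$ of $H$
satisfies
\begin{equation}\label{eq_DF}
|\wh D(\xi)|-\wh F(\xi)\le\tfrac14+u+v .
\end{equation}

\textbf{(ii) Fourier coefficients of $D$.} Call $\xi\ne1$ \emph{large} if
$|\wh D(\xi)|>v$. Let $W\subset H$ be the kernel of a large character. Then $B$ has
density less than $1/4$ in one of the two cosets of $W$ outside $H$. As $E$ is
3-free, $F\cap W$ contains no line. This cap meets every hyperplane of $W$, because
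$\crit(E)\ge4$. So its density in $W$ is at most $5/16$, which gives
\[
-\wh F(\xi)\ge\tfrac3{16}-u\ge\tfrac{21}{128}+v .
\]
By \eqref{eq_DF}, $|\wh D(\xi)|\le\frac1{16}+2u+v\le\frac7{64}-v$. Consequently
\begin{equation}\label{eq_Dmax}
|\wh D(\xi)|\le\tfrac7{64}\quad\text{for all }\xi\ne1 .
\end{equation}
Since $\sum_{\xi\ne1}\wh F^2\le\frac14$, we also obtain
\begin{equation}\label{eq_large}
\sum_{\xi\text{ large}}\wh D^2\le\frac{\rho(v)^2}4,\qquad
\rho(v)=\frac{7/64-v}{21/128+v}.
\end{equation}

\textbf{(iii) Lines in $F$.} For $z\in F$, let $\tau(z)$ be the density of
$F\cap(F+z)$ in $H$. We claim that
\begin{equation}\label{eq_tau}
\tau(z)\le\tfrac18+2v\le\tfrac{11}{64}.
\end{equation}
Otherwise the cap $E_z$ has density at least
$\frac12(\tau(z)+\frac12-2v)>\frac5{16}$. Then some hyperplane $H'$ satisfies
$z\in H'\subseteq B\cup(B+z)$. We have $H'\ne H$ because $\tau(z)>0$. So $B$ has
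density at least $1/2$ in $H'\setminus H$. The character of $H$ with kernel
$H\cap H'$ then has $|\wh D|\ge\frac14-v$, contrary to \eqref{eq_Dmax}.

Put $T=\sum_\xi\wh F^3$. By \eqref{eq_DF}, $\wh F\ge-\frac{35}{128}$, and so
\[
T\ge\Bigl(\frac{61}{128}\Bigr)^3-\frac{35}{128}\cdot\frac14>0.0398 .
\]
Choose a line in $F$ uniformly at random, and then a uniformly random point $z$ of
this line. A given $z\in F$ is chosen with probability $\tau(z)/(T|H|)$. Put
$\nu(\xi)=\mathbb{E}\,\xi(z)$. Every line meets the kernel of $\xi$, so
$\nu(\xi)\ge-1/3$. Parseval's identity and \eqref{eq_tau} give
\begin{equation}\label{eq_nu}
\sum_{\xi\ne1}\nu(\xi)^2\le\frac{11/64}{0.0398}-1<3.32 .
\end{equation}

\textbf{(iv) The contradiction.} Fix a line in $F$ and let $P$ be its span. Let $i$
be the number of points of $D$ in a uniformly random coset of $P$ in $H$. Then
$1\le i\le4$ and $\mathbb{E}\,i=1+4v$. The densities of $D\cap(D+z)$ for the three
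points $z$ of the line add up to
\[
\mathbb{E}\,i(i-1)/4\le\mathbb{E}(i-1)=4v .
\]
Averaging over the lines gives $\sum_\xi\wh D^2\nu\le4v/3$. The trivial character
contributes $(\frac14+v)^2$. Hence
\begin{equation}\label{eq_need}
-\sum_{\xi\ne1}\wh D^2\nu\ge\frac1{16}-\frac{5v}6 .
\end{equation}
By \eqref{eq_large}, the large characters contribute at most $\rho(v)^2/12$ to the
left side of \eqref{eq_need}. We have
$\sum_{\xi\ne1}\wh D^2\le\frac{35}{128}\cdot\frac{93}{128}<0.2$. So, by the
Cauchy--Schwarz inequality and \eqref{eq_nu}, the other characters contribute at
most $v\sqrt{0.2\cdot3.32}\le5v/6$. Thus
\[
\frac1{16}\le\frac{\rho(v)^2}{12}+\frac{5v}3 .
\]
The right side is convex on $0\le v\le3/128$. It equals $1/27$ at $v=0$. At
$v=3/128$ we have $\rho(v)=11/24$, and it is less than $0.057$. Both values are
less than $1/16$, a contradiction.
\end{proof}

\begin{lemma}\label{lem_four}
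If $t\ge4$ and $\beta\le\frac{99}{32}2^{-t}$, then there is a reducing hyperplane.
\end{lemma}
\begin{proof}
We use induction on $t$. Suppose that there is no reducing hyperplane, and take $p$
from Lemma~\ref{lem_cone}. For $t=4$, the complement of $E_p$ has density at most
$\frac{15}8\cdot\frac{99}{512}<\frac38$, so Lemma~\ref{lem_three} gives a reducing
hyperplane for $E_p$. For $t\ge5$, the complement has density at most $2\beta$, and
the induction hypothesis gives one. Write it as $H/\langle p\rangle$.

The part of $E_p$ in $H/\langle p\rangle$ is $(t-2)$-free. By Lemma~\ref{lem_cone},
its complement in $H/\langle p\rangle$ has density at most
\[
2(2\beta-2^{1-t})\le\tfrac{67}8\,2^{-t}<11\cdot2^{-t}.
\]
By Theorem~\ref{th_known}, there is a subspace $W$ of codimension $t-2$ in $G$ with
$p\in W\subseteq B\cup(B+p)$. At least half of $W$ lies in $B$, so
\[
|B\setminus W|\le\bigl(\tfrac{99}{32}-2\bigr)2^{r-t}=\tfrac{35}{32}\,2^{r-t}.
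\]
There are $2^{t-2}-1$ hyperplanes containing $W$. A point outside $W$ lies outside
$2^{t-3}$ of them, that is, outside at most two thirds of them. So one of these
hyperplanes has at most $\frac{35}{48}2^{r-t}<2^{r-t}$ points of $B$ outside it.
This contradicts Lemma~\ref{lem_cone}.
\end{proof}

\begin{theorem}\label{th_general}
Let $t\ge2$, $r\ge t+5$ and $m=r-t+2$. If $E\subset\F_2^r$ is $t$-free and
$\crit(E)\ge t+1$, then
\begin{equation}\label{eq_general}
|E|\le2^r-2^m+f(m).
\end{equation}
The sets attaining this bound are exactly the sets $(\F_2^r\setminus U)\cup S$, where
$U$ is a subspace of dimension $m$ and $S\subset U$ is an extremal cap of
Theorem~\ref{th_exact}.
\end{theorem}
\begin{proof}
A subspace of dimension $t$ meets $U$ in dimension at least 2, so the set
$(\F_2^r\setminus U)\cup S$ is $t$-free. A subspace disjoint from it lies in $U$ and
has codimension at least 3 there. So its critical number is at least $t+1$, and it
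attains \eqref{eq_general}.

For the converse we use induction on $t$ with $m$ fixed. The case $t=2$ is
Theorem~\ref{th_exact}. Let $t\ge3$, $\crit(E)\ge t+1$ and $|B|\le2^m-f(m)$. Since
$f(m)\ge29\cdot2^{m-7}$, we have $\beta\le\frac{99}{32}2^{-t}$. By
Lemma~\ref{lem_three} or Lemma~\ref{lem_four}, there is a reducing hyperplane $H$.
The set $E\cap H$ is $(t-1)$-free and has critical number at least $t$ in $H$. By
induction, $|B\cap H|\ge2^m-f(m)$. Hence equality holds, $B\subset H$, and $B$ has
the stated form.
\end{proof}

Equivalently, for $t\ge2$ and $r\ge t+5$, the smallest set of nonzero vectors that
meets every subspace of dimension $t$ and, together with 0, contains no subspace of
codimension $t$ has $2^m-f(m)-1$ points.

\section{Weight spectrum of the extremal codes}
Let $k\ge7$ be odd and $s=(k-3)/2$. For $0\le j\le k$, let $K_j$ be the coefficient
of $z^s$ in the power series $(1-z)^{j-1}(1+z)^{k-j-1}$. Put
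\[
\lambda_j=(-1)^j(k-2j)+(-1)^{j(s+1)}K_j .
\]

\begin{theorem}\label{th_spectrum}
Let $r\ge k$, $n=2^{r-k}n_k$ and $w_j=2^{r-k-1}(n_k-\lambda_j)$. The code whose
parity check columns form the $(r-k)$-fold doubling of $Q_k$ has weight enumerator
\begin{align*}
&2^{-r}\sum_{j=0}^k\binom kj(1+z)^{n-w_j}(1-z)^{w_j}\\
&\qquad+(1-2^{k-r})(1-z^2)^{n/2}.
\end{align*}
\end{theorem}
\begin{proof}
Let $u\in\F_2^k$ have weight $j$. The sum of $(-1)^{u\cdot x}z^{|x|}$ over
$x\in\F_2^k$ is $(1-z)^j(1+z)^{k-j}$. Division by $1-z^2$ shows that the sum of
$(-1)^{u\cdot x}$ over $L(k,s)$ is $K_j$. By \eqref{eq_Q}, its sum over $Q_k$ is
$\lambda_j$. So $u$ gives a dual word of weight $(n_k-\lambda_j)/2$.

As in \cite{AD}, the doubling multiplies these weights by $2^{r-k}$ and adds
$2^r-2^k$ dual words of weight $n/2$. The MacWilliams identity gives the formula.
\end{proof}

For $r=k=7$, the dual of the $[29,22,4]$ code has weight enumerator
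\[
1+28z^{12}+56z^{14}+35z^{16}+8z^{22},
\]
and the code itself has 266 words of weight 4.

Table~\ref{tab1} shows why the extremal code changes at $r=73$. The density of $Q_k$
first falls and then rises towards $1/4$, passing the density of $Q_7$ between
$k=71$ and $k=73$.

\begin{table}[htbp]
\caption{Density $\varphi_k=n_k/2^k$ of the cap $Q_k$}
\label{tab1}
\begin{center}
\begin{tabular}{|c|c||c|c|}\hline
$k$&$\varphi_k$&$k$&$\varphi_k$\\ \hline
7&0.22656&13&0.19519\\
9&0.19922&71&0.22624\\
11&0.19385&73&0.22657\\ \hline
\end{tabular}
\end{center}
\end{table}

The theorems above do not list the codes of the form \eqref{eq_two}, and they do not
give the exact largest length for critical number at least 4.

\end{document}
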